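# When Valid Covariates Hurt the Synthetic Control Method: A Sharp Bias Bound and a Break-Even Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether a covariate that shares the outcome's synthetic control weights is worth selecting. We first prove that each linear inequality constraint adds at most $\sigma^2/(2\pi)$ to the squared bias of a Gaussian least squares fit. The bound is sharp and holds for every design and sample size. In a factor model where $u$ donors have zero true weight, the asymptotic biases that valid covariates can create form exactly an open ball of radius $\sqrt{u/(2\pi)}$ standard errors, and one covariate suffices to reach any point of it. Harm also arises when the covariates are drawn independently across $N$ donors. Under conditions on the donor pool, using them is worse than using none until their number reaches an explicit threshold of order $N^2$. Imposing nonnegativity in the outcome's own norm removes the bias.

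**Keywords:** synthetic control method, covariate selection, inequality constraints, Gaussian isoperimetry.

**JEL Codes:** C13, C21, C23

## 1 Introduction

The synthetic control method (SCM) of Abadie and Gardeazabal (2003) and Abadie et al. (2010) estimates the untreated path of a treated unit by a convex combination of donor units. The weights are often fitted to covariates as well as to past outcomes. Botosaru and Ferman (2019) study the role of these covariates, and Vives-i-Bastida (2022) proposes a way to select predictors. Tian et al. (2023) and Sun et al. (2023) show that fitting common weights to several series improves bias bounds when the series share a factor structure. The latter caution that the gain may disappear otherwise.

To fix ideas, let unit 1 be treated after period $T_0$ and let units $2,\ldots,J$ be the $N=J-1$ donors. Park and Yoon (2026) call a time-varying covariate *valid* if it has the same weight vector $w^*$ as the outcome. They select covariates with a group square-root LASSO and then fit SCM to the outcome and the selected covariates, stacked together. Their benchmark is the *oracle*, which stacks exactly the valid covariates. Their error bounds measure the fit to the whole stack, while the treatment effect depends on the outcome alone.

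This leaves a question. If selection is perfect, can the selected covariates make the counterfactual worse, and by how much? Without nonnegativity constraints they cannot, by the Gauss–Markov theorem. With these constraints, noise in a covariate can raise a zero weight but cannot lower it. Such one-sided errors accumulate across donors.

The closest earlier work is on restricted estimation. Rueda and Salvador (1995) show that one or two correct inequalities never increase the mean squared error of a linear functional. Lee (1988), Fernández et al. (1999) and Shinozaki and Chang (1999) show that many inequalities can, through calculations for particular cones such as the orthant. Freyberger and Kappenberg (2026) treat general linear inequalities. They obtain minimax results for up to two constraints, a counterexample with three, and a rule for choosing the projection metric. For convex constraints, Chatterjee (2014) shows that least squares can be suboptimal, and Kur et al. (2023) and Wang (2026) trace suboptimality to bias. Al-Ghattas (2026) shows that tightening a correct constraint can raise risk. To our knowledge, the largest bias that a given number of inequalities can cause has not been determined.

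We determine it in Theorem 1: the orthant is extremal among all polyhedra with the same number of constraints. The key step bounds the expected slack of a constraint times its expected Lagrange multiplier. Theorem 2 then identifies every asymptotic bias that valid covariates can create. Theorem 3 considers independent covariates, as generated in Park and Yoon's simulations, and finds how many are needed to break even. Theorem 4 shows that a known device, projection in the metric of the loss, repairs the second stage.

Section 2.1 describes the model. Sections 2.2 and 2.3 treat arbitrary and independent covariates, and Section 2.4 gives the modified second stage. Section 3 presents an example in which the oracle is inconsistent, and Section 4 discusses limitations. The main proofs are in the Appendix.

## 2 Models

### 2.1 The settings

Let $\mathcal Y_1\in\mathbb R^{T_0}$ and $\mathcal Y_0\in\mathbb R^{T_0\times N}$ hold the pre-treatment outcomes of the treated unit and the donors. Define $\mathcal X_1^k$ and $\mathcal X_0^k$ likewise for covariates $k=1,\ldots,q$. Stack them vertically as
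$$Z_1=(\mathcal Y_1;\mathcal X_1^1;\ldots;\mathcal X_1^q),\qquad Z_0=(\mathcal Y_0;\mathcal X_0^1;\ldots;\mathcal X_0^q),$$
with $n=(1+q)T_0$ rows. Let $\mathcal W$ be the probability simplex in $\mathbb R^N$, and let $\mathcal H=\{h:\mathbf 1^\top h=0\}$. Vector norms are Euclidean, and donor data are treated as fixed.

**Assumption 1** (Valid Covariates). *$Z_1=Z_0w^*+\sigma\varepsilon$, where $w^*\in\mathcal W$, $\sigma>0$ and $\varepsilon\sim N(0,I_n)$.*

This is the Gaussian second-stage model of Park and Yoon after perfect selection. The oracle
$$\widehat w\in\arg\min_{w\in\mathcal W}\|Z_1-Z_0w\|^2\tag{1}$$
is its maximum likelihood estimator. We also consider covariate weights $\lambda_k\ge0$, which play the role of the usual $V$ matrix:
$$\widehat w^\lambda\in\arg\min_{w\in\mathcal W}\ \|\mathcal Y_1-\mathcal Y_0w\|^2+\sum_{k=1}^q\lambda_k\|\mathcal X_1^k-\mathcal X_0^kw\|^2.\tag{2}$$
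The case $\lambda=0$ is the *outcome-only* estimator. Write $A=\{j:w_j^*>0\}$ for the active donors, $U=\{j:w^*_j=0\}$ for the unused donors, and $u=|U|$.

In Section 2, limits are taken as $T_0\to\infty$ with $N$, $q$ and $w^*$ fixed.

**Assumption 2** (Factor Structure). *Donor outcomes are $Y_{jt}=a_t+f_t^\top m_j$, with $m_j\in\mathbb R^r$, $r\ge1$ and $T_0^{-1}\sum_{t\le T_0}f_tf_t^\top\to I_r$. The loadings $\{m_j:j\in A\}$ affinely span $\mathbb R^r$.*

Let $M$ be the $N\times r$ matrix with rows $m_j^\top$. Idiosyncratic variation in donor outcomes is considered in Corollary 2.

**Assumption 3** (Covariate Moments). *$T_0^{-1}\mathcal X_0^{k\top}\mathcal X_0^k\to Q_k$ for each $k$, and $G=MM^\top+\sum_kQ_k$ is positive definite on $\mathcal H$.*

If the outcome equation continues to hold for the untreated outcome at $t>T_0$, the error in the estimated treatment effect is
$$\widehat\tau_{1t}-\tau_{1t}=\sigma\varepsilon_t-f_t^\top M^\top(\widehat w-w^*).$$
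Only the second term depends on the estimator. For each estimator, let $e$ be the limit in distribution of $\sqrt{T_0}\,M^\top(\widehat w-w^*)/\sigma$. We call $\mathbb Ee$ its *asymptotic bias* and $\mathbb E\|e\|^2$ its *asymptotic risk*. A two-step procedure that selects the valid covariates with probability tending to one has the same $e$ as the oracle.

**Lemma 1** (Limit Problem). *Let Assumptions 1–3 hold.*

1. *For the outcome-only estimator, $e\sim N(0,I_r)$.*
2. *If $G_\lambda=MM^\top+\sum_k\lambda_kQ_k$ is positive definite on $\mathcal H$, then $\sqrt{T_0}(\widehat w^\lambda-w^*)/\sigma$ converges in distribution, together with its first two moments, to*
$$h=\arg\min_{x\in\mathcal C}\ \tfrac12x^\top G_\lambda x-z^\top x,\qquad z\sim N\Big(0,\ MM^\top+\sum_k\lambda_k^2Q_k\Big),\tag{3}$$
*where $\mathcal C=\{x\in\mathcal H:x_j\ge0\text{ for }j\in U\}$. Hence $e=M^\top h$.*

Limits of this kind are standard (Geyer, 1994; Li, 2020), and Appendix B gives a short proof. The outcome-only estimator has bias zero and risk $r$. Thus $e$ is measured in outcome-only standard errors.

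### 2.2 Arbitrary Covariates: The Exact Worst Case

Our first result needs none of the assumptions above. Let
$$\mathcal P=\{w\in\mathcal E:\ s_i(w)\ge0,\ i=1,\ldots,\ell\}$$
be a nonempty polyhedron, where $\mathcal E$ is an affine subspace and the slacks $s_i$ are affine functions. For any matrix $Z_0$, let $\widehat w(y)$ be a Borel choice of minimizer of $\|y-Z_0w\|$ over $\mathcal P$.

**Theorem 1** (Sharp Bias Bound). *Let $\theta\in\mathbb R^n$ be arbitrary and $\varepsilon\sim N(0,I_n)$. Put $\widehat w=\widehat w(\theta+\sigma\varepsilon)$ and $w^\circ=\widehat w(\theta)$, and suppose that $\widehat w$ is integrable. Then*
$$\|Z_0(\mathbb E\widehat w-w^\circ)\|^2\ \le\ \frac{\sigma^2}{2\pi}\,\#\{i:s_i(\mathbb E\widehat w)>s_i(w^\circ)\}\ \le\ \frac{\sigma^2\ell}{2\pi}.\tag{4}$$
*Both inequalities are equalities when $\mathcal P=\mathbb R_+^\ell$, $Z_0=I_\ell$ and $\theta=0$.*

The proof is in Appendix A. Integrability is automatic if $\mathcal P$ is bounded or $Z_0$ is injective on $\mathcal E$. Since $\theta$ is arbitrary, the theorem also covers invalid covariates, with bias measured from the noiseless fit.

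**Corollary 1** (Finite-Sample Bound for the Oracle). *Under Assumption 1, for every $Z_0$,*
$$\|Z_0(\mathbb E\widehat w-w^*)\|^2\le\sigma^2\frac{N-1}{2\pi},\qquad \mathbb E\|\mathcal Y_0(\widehat w-w^*)\|^2\le\sigma^2\Big(\dim(\mathcal Y_0\mathcal H)+\frac{N-1}{2\pi}\Big).$$
*The first bound cannot be improved for any $N$.*

**Remark 1.** The constant depends on normality. With independent errors equal to $\pm\sigma$, the orthant has squared bias $\sigma^2\ell/4$. Theorem 1 also has a geometric consequence. For a closed convex cone $K$ with projection $\Pi_K$, Goldstein et al. (2017, Theorem 4.1) bound the variance of the conic intrinsic volume distribution by $2\|\mathbb E\Pi_K(\varepsilon)\|^2$. By (4), this variance is at most $\ell/\pi$ for every cone defined by $\ell$ inequalities. ◊

The next theorem shows that a valid covariate can place essentially all of the permitted bias on the outcome, in any direction.

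**Theorem 2** (Attainable Biases). *Fix an outcome model and a weight $w^*$ satisfying Assumption 2, with $u\ge1$. As $q$ and the covariates vary subject to Assumptions 1 and 3, the set of asymptotic biases of the oracle is exactly*
$$\Big\{b\in\mathbb R^r:\ \|b\|^2<\frac{u}{2\pi}\Big\}.$$
*Every point is attained with $q=1$. The supremum of the asymptotic risk lies between $u/(2\pi)$ and $u/(2\pi)+r$.*

The proof is in Appendix B. The radius depends only on the number of unused donors. For scale, the synthetic California of Abadie et al. (2010) uses 5 of 38 donors. A true weight with that pattern, in a model satisfying Assumption 2, gives a radius of $\sqrt{33/(2\pi)}\approx2.29$ standard errors.

### 2.3 Independent Covariates: The Break-Even Threshold

The covariate in Theorem 2 is constructed to do harm. We now consider covariates generated without reference to the outcome. Put $v_j=(1,m_j^\top)^\top$, and let $\bar m_A$ and $\bar m_U$ be the unweighted mean loadings of the active and unused donors.

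**Assumption 4** (Isotropic Covariates). *$Q_k=I_N$ for every $k$.*

This holds almost surely if the donor values of each covariate are i.i.d. over units and periods, with mean zero and variance one.

**Assumption 5** (Donor Pool). *For some $\kappa\in(0,1)$,*
$$\max_j\|v_j\|^2\le\kappa^{-1},\qquad\sum_{j\in A}v_jv_j^\top\succeq\kappa NI_{r+1},\qquad u\ge\kappa N,\qquad\|\bar m_U-\bar m_A\|\ge\kappa.$$

Both groups therefore make up a fixed share of the pool, and they differ on average. Let $\xi_0\sim N(0,1)$. Define $\alpha>0$ as the unique solution of the first equation below, and set
$$|A|\,\alpha=u\,\mathbb E(\xi_0-\alpha)_+,\qquad\gamma=|A|\,\alpha\,(\bar m_U-\bar m_A),\qquad q^*=\frac{\|\gamma\|^2}{r}.\tag{5}$$
Constants in $O(\cdot)$ and $\asymp$ depend only on $\kappa$ and $r$. Since $u/|A|\in[\kappa,\kappa^{-1}]$, we have $\alpha\asymp1$ and $q^*\asymp N^2$.

**Theorem 3** (Break-Even Threshold). *Let Assumptions 1–5 hold, and let $R(q)$ be the asymptotic risk of the oracle with $q$ valid covariates. There are constants $N_0$ and $C$, depending only on $\kappa$ and $r$, such that for $N\ge N_0$:*

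1. *$R(q)-r\asymp q$ for $1\le q\le N$, and $R(q)\asymp N^2/q$ for $q\ge N$.*
2. *$R(q)>r$ for $1\le q\le(1-CN^{-1/2})q^*$, and $R(q)<r$ for $q\ge(1+CN^{-1/2})q^*$.*
3. *For all fixed $\lambda_1,\ldots,\lambda_q\ge0$, the asymptotic risk of (2) is at least $r(1-Cq/N^2)$.*

The proof is in Appendix C. The risk rises to order $N$ before it falls. Below the threshold, the best subset of the valid covariates is the empty set. For example, with one factor, $|A|=u$ and $|\bar m_U-\bar m_A|=1$, we get $\alpha\approx0.276$ and $q^*\approx0.019N^2$. By part 3, no choice of $\lambda$ gives a first-order gain when $q=o(N^2)$.

Idiosyncratic variation in donor outcomes makes a few covariates useful, but using many remains costly.

**Corollary 2** (Idiosyncratic Donor Outcomes). *In Theorem 3, replace Assumption 2 by*
$$T_0^{-1}\|\mathcal Y_0x\|^2\to\|M^\top x\|^2+\rho\|x\|^2\quad\text{for all }x\in\mathcal H,$$
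*where $\rho>0$. For large $N$ and $1\le q\le N$, with constants that also depend on $\rho$,*
$$\lim_{T_0\to\infty}\sigma^{-2}\,\mathbb E\|\mathcal Y_0(\widehat w-w^*)\|^2\asymp q+N/q.$$

The proof is also in Appendix C. Given $N$ valid covariates, the oracle is worse by a factor of order $\sqrt N$ than an estimator that keeps only about $\sqrt N$ of them.

**Remark 2.** These results are consistent with the simulations of Park and Yoon, in which the oracle performs best. Their true weights are uniform, so $u=0$, and their donor outcomes have no common factor. ◊

### 2.4 A Modified Second Stage

The oracle projects pooled least squares onto the simplex in the stacked norm. Projection in the norm of the loss is a familiar alternative (see, e.g., Freyberger and Kappenberg, 2026, Lemma 3.1). Here it reads
$$\widehat w^{LS}\in\arg\min_{\mathbf 1^\top w=1}\|Z_1-Z_0w\|^2,\qquad\widetilde w\in\arg\min_{w\in\mathcal W}\|\mathcal Y_0\widehat w^{LS}-\mathcal Y_0w\|^2.\tag{6}$$
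The covariates denoise the treated path, and outcome-only SCM is then fitted to that path. The final weights are still convex. Let the columns of $B$ be an orthonormal basis of $\mathcal H$.

**Theorem 4** (Modified Second Stage).

1. *Under Assumption 1, $\mathbb E\|\mathcal Y_0(\widetilde w-w^*)\|^2\le\sigma^2\dim(\mathcal Y_0\mathcal H)$.*
2. *Under Assumptions 1–3, $e\sim N\big(0,M^\top B(B^\top GB)^{-1}B^\top M\big)$ for $\widetilde w$. This covariance is at most $I_r$, and it does not increase when a valid covariate is added.*
3. *Under the conditions of Theorem 3, the asymptotic risk of $\widetilde w$ is of order $N/(N+q)$. For $q\ge1$, the ratio of $R(q)$ to this risk is of order $\min(q,N)$.*

The proof is in Appendix D. Estimator (6) halves the outcome-only risk with $O(N)$ covariates. Every estimator of the form (2) needs at least order $N^2$.

## 3 An Analytical Example

When $N$ and $q$ grow with $T_0$, the bias can destroy consistency. Let $T_0\ge16$ be a power of two, and set $q=T_0$, $N=13T_0+1$ and $\sigma=1$. Donor 2 has true weight one, and its outcomes and covariates are zero. Every other donor has outcome one at all dates. The stacked covariates of these other donors are distinct columns of a Hadamard matrix of order $T_0^2$. Generate $Z_1$ by Assumption 1. All donor data lie in $[-1,1]$, and the error in the synthetic outcome at every date is $x=\sum_{j\ge3}\widehat w_j$.

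**Proposition 1** (Inconsistency of the Oracle). *In this design the oracle satisfies $P(x=1)\to1$. The outcome-only estimator and estimator (6) both satisfy $\mathbb Ex^2\le1/T_0$.*

*Proof.* The second claim is part 1 of Theorem 4, applied without and with covariates. For the first, the objective in (1) equals, up to a constant,
$$T_0x^2-2\sqrt{T_0}\,\eta x+\sum_{j\ge3}\big(T_0^2w_j^2-2T_0\xi_jw_j\big),$$
where $\eta$ and the $\xi_j$ are independent standard normal variables. If $x<1$ at the optimum, the first-order conditions give $T_0\widehat w_j=(\xi_j-x+\eta/\sqrt{T_0})_+$ for $j\ge3$. Summing,
$$1>x\ge\frac1{T_0}\sum_{j\ge3}(\xi_j-1)_+-\frac{13|\eta|}{\sqrt{T_0}}.$$
The right side converges in probability to $13\,\mathbb E(\xi_0-1)_+>1.08$. Hence $P(x<1)\to0$. □

With probability tending to one, the oracle gives zero weight to the only correct donor.

## 4 Conclusion

Validity does not make a covariate useful to the standard second stage. We found the exact range of the resulting bias, the number of independent covariates needed to break even, and a modification under which valid covariates never raise asymptotic risk.

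The analysis has limits. It conditions on donor data and uses Gaussian errors. Theorem 3 lets $T_0$ grow first, and it requires both active and unused donors to be numerous. It also concerns covariates that do not load on the outcome's factors. When they do, pooling can help, as in Tian et al. (2023) and Sun et al. (2023). The break-even threshold for very sparse $w^*$ remains open.

# Appendix

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\varepsilon\sim N(0,I_n)$. We use three classical inequalities.

- **Gaussian isoperimetry** (Borell, 1975). If $D$ is Borel and $P(\varepsilon\in D)\ge\Phi(a)$, then $P(\operatorname{dist}(\varepsilon,D)<t)\ge\Phi(a+t)$ for $t>0$.
- **Prékopa–Leindler** (Prékopa, 1971). If nonnegative Borel functions on $\mathbb R$ satisfy $F_1(a)F_2(b)\le H((a+b)/2)^2$ for all $a,b$, then $\int F_1\int F_2\le(\int H)^2$.
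- **Gaussian Poincaré.** A real 1-Lipschitz function of $\varepsilon$ has variance at most one.

## A Proof of Theorem 1 and Corollary 1

**Lemma 2.** *Let $s,\mu:\mathbb R^n\to[0,\infty)$ be Borel functions with finite Gaussian means. If $s(x)\mu(y)\le\|x-y\|^2/4$ for all $x,y$, then*
$$\mathbb Es(\varepsilon)\cdot\mathbb E\mu(\varepsilon)\le\frac1{2\pi}.$$

*Proof.* We first reduce to one dimension. Define
$$s^*(a)=\sup\{c\ge0:P(s(\varepsilon)\ge c)\ge\Phi(-a)\},$$
and define $\mu^*$ likewise. These functions are finite and nondecreasing. The map $c\mapsto P(s(\varepsilon)\ge c)$ is left-continuous, so $s^*(a)\ge c$ holds exactly when $P(s(\varepsilon)\ge c)\ge\Phi(-a)$. Thus $s^*(\xi_0)$ has the law of $s(\varepsilon)$, and $\mu^*(\xi_0)$ has the law of $\mu(\varepsilon)$.

Fix $a,b\in\mathbb R$. The sets $D_1=\{s\ge s^*(a)\}$ and $D_2=\{\mu\ge\mu^*(b)\}$ have Gaussian measure at least $\Phi(-a)$ and $\Phi(-b)$. Take any $t>(a+b)_+$. By isoperimetry, the open $t$-neighborhood of $D_1$ has measure at least $\Phi(t-a)>\Phi(b)$, so it meets $D_2$. Hence some $x\in D_1$ and $y\in D_2$ satisfy $\|x-y\|<t$, and $s^*(a)\mu^*(b)\le t^2/4$. Letting $t$ decrease,
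$$s^*(a)\,\mu^*(b)\le\Big(\frac{a+b}2\Big)_+^2.$$

We now use Prékopa–Leindler in the manner of Maurey (1991). Since $\varphi(a)\varphi(b)\le\varphi((a+b)/2)^2$, it applies to $F_1=s^*\varphi$, $F_2=\mu^*\varphi$ and $H(t)=t_+\varphi(t)$. Finally, $\int H=1/\sqrt{2\pi}$. □

*Proof of Theorem 1.*

**1. Multipliers.** Let $\Pi$ be the orthogonal projector onto the direction space of $\mathcal E$, and put $n_i=\Pi\nabla s_i$ and $S_i(y)=s_i(\widehat w(y))$. The Karush–Kuhn–Tucker (KKT) conditions give $\mu_i(y)\ge0$ with
$$\Pi Z_0^\top\big(Z_0\widehat w(y)-y\big)=\sum_i\mu_i(y)\,n_i,\qquad\mu_i(y)S_i(y)=0.\tag{7}$$
By Carathéodory's theorem for cones, the multipliers can be supported on binding constraints whose $n_i$ are linearly independent. Choose the first such support in a fixed ordering. Then each $\mu_i$ is Borel and is bounded by a constant times the norm of the left side of (7). In particular, $\mu_i(\theta+\sigma\varepsilon)$ is integrable.

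**2. Two data sets.** Take $y,y'\in\mathbb R^n$ and put $d=Z_0(\widehat w(y)-\widehat w(y'))$. Subtract the two versions of (7) and take the inner product with $\widehat w(y)-\widehat w(y')$:
$$\|d\|^2-d^\top(y-y')=\sum_i\big(\mu_i(y)-\mu_i(y')\big)\big(S_i(y)-S_i(y')\big).$$
By complementary slackness,
$$\sum_i\big(S_i(y)\mu_i(y')+S_i(y')\mu_i(y)\big)=d^\top(y-y')-\|d\|^2\le\tfrac14\|y-y'\|^2.$$
All terms on the left are nonnegative, so each obeys the bound. Apply Lemma 2 to $S_i(\theta+\sigma\,\cdot)/\sigma$ and $\mu_i(\theta+\sigma\,\cdot)/\sigma$. With $\bar S_i=\mathbb ES_i(\theta+\sigma\varepsilon)$ and $\bar\mu_i=\mathbb E\mu_i(\theta+\sigma\varepsilon)$, we obtain
$$\bar S_i\,\bar\mu_i\le\frac{\sigma^2}{2\pi}\qquad\text{for every }i.\tag{8}$$

**3. The bias.** Take expectations in (7) at $y=\theta+\sigma\varepsilon$, and subtract (7) at $y=\theta$. The inner product with $\mathbb E\widehat w-w^\circ$ gives
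$$\|Z_0(\mathbb E\widehat w-w^\circ)\|^2=\sum_i\big(\bar\mu_i-\mu_i(\theta)\big)\big(\bar S_i-S_i(\theta)\big).$$
If $\bar S_i<S_i(\theta)$, then $S_i(\theta)>0$, so $\mu_i(\theta)=0$ and the $i$th term is nonpositive. If $\bar S_i>S_i(\theta)$, the term is at most $\bar\mu_i\bar S_i$. Since $\bar S_i=s_i(\mathbb E\widehat w)$, inequality (8) yields (4).

For the orthant, $\widehat w=\sigma\varepsilon_+$ coordinatewise. Each coordinate has mean $\sigma/\sqrt{2\pi}$, which gives equality. □

*Proof of Corollary 1.* Take $\theta=Z_0w^*$, so that $Z_0w^\circ=Z_0w^*$. The slacks are the weights. The coordinates of $\mathbb E\widehat w-w^\circ$ sum to zero, so at most $N-1$ are positive. This proves the first bound, which also bounds the squared bias of the outcome block.

The vector $Z_0\widehat w$ is the projection of $Z_1$ onto a convex set. Hence $\mathcal Y_0(\widehat w-w^*)$ is $\sigma$-Lipschitz in $\varepsilon$, and it lies in $\mathcal Y_0\mathcal H$. The Poincaré inequality along an orthonormal basis of this space bounds the total variance by $\sigma^2\dim(\mathcal Y_0\mathcal H)$.

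For sharpness, take $Z_0=t\,[\,0\ \ I_{N-1}]$, padded with zero rows if needed, and put all true weight on the first donor. Then $Z_0\mathcal W=\{x\ge0:\mathbf 1^\top x\le t\}$. As $t\to\infty$, the fit converges to $\sigma\varepsilon_+$ in these $N-1$ coordinates, and its norm is at most $\sigma\|\varepsilon\|$. The squared bias therefore tends to $\sigma^2(N-1)/(2\pi)$. □

## B Proof of Lemma 1 and Theorem 2

Let $\mathcal L=\{x\in\mathcal H:x_j=0\text{ for }j\in U\}$. The spanning condition in Assumption 2 says that $M^\top\mathcal L=\mathbb R^r$. In particular, $M^\top(\mathcal W-w^*)$ contains a neighborhood of zero. If $F$ has rows $f_t^\top$, then $\mathcal Y_0x=FM^\top x$ for $x\in\mathcal H$.

*Proof of Lemma 1.* For part 2, work in $\mathcal H$. The rescaled error minimizes $\frac12x^\top G_{T_0}x-z_{T_0}^\top x$ over $\mathcal C_{T_0}=\sqrt{T_0}(\mathcal W-w^*)/\sigma$. Here $G_{T_0}\to G_\lambda$, and $z_{T_0}$ is centered Gaussian with covariance $\Omega_{T_0}$ tending to that in (3). Realize $z_{T_0}=\Omega_{T_0}^{1/2}g$ with a single standard Gaussian vector $g$.

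The minimizer over $\mathcal C$ is continuous in the positive definite matrix and the linear term. Moreover, $\mathcal C_{T_0}\subset\mathcal C$, and $\mathcal C_{T_0}$ eventually contains any bounded subset of $\mathcal C$. So the rescaled error converges for every $g$. Comparison with $x=0$ bounds its norm by a constant times $\|g\|$ for large $T_0$. Dominated convergence gives the moments.

For part 1, apply the same argument to the variable $M^\top x\in\mathbb R^r$. The limiting matrix and covariance are $I_r$, and the limiting constraint set is $\mathbb R^r$. □

*Proof of Theorem 2.*

**1. Upper bound.** Let $Q=\sum_kQ_k$. For the oracle we can write $z=G^{1/2}g$, so that $h$ minimizes $\|g-G^{1/2}x\|^2$ over $\mathcal C$. This cone is defined by $u$ inequalities in $\mathcal H$. Theorem 1 with $\theta=0$ gives
$$\|\mathbb Ee\|^2+(\mathbb Eh)^\top Q\,\mathbb Eh=\|G^{1/2}\mathbb Eh\|^2\le\frac u{2\pi}.\tag{9}$$

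Suppose that $\|\mathbb Ee\|^2=u/(2\pi)$. Then $Q\,\mathbb Eh=0$. Directions in $\mathcal L$ are unconstrained, so $y^\top(Gh-z)=0$ for all $y\in\mathcal L$. Taking expectations gives $(M^\top y)^\top\mathbb Ee=0$. Since $M^\top\mathcal L=\mathbb R^r$, we get $\mathbb Ee=0$, which contradicts $u\ge1$. The bias thus lies in the open ball.

**2. Construction.** Let $\|b\|^2<u/(2\pi)$ and put $c=\sqrt{2\pi}\,b/u$, so that $u\|c\|^2<1$. For $j\in U$, choose $d_j\in\mathcal H$ with $j$th coordinate one, all other coordinates in $U$ zero, and $M^\top d_j=c$. This is possible because $M^\top\mathcal L=\mathbb R^r$. Each $x\in\mathcal H$ is uniquely
$$x=\sum_{j\in U}x_jd_j+y(x),\qquad y(x)\in\mathcal L.$$
With $K=\|M\|_{\rm op}^2/(1-u\|c\|^2)$, define the positive definite form
$$\Gamma(x)=\|x_U\|^2+K\|y(x)\|^2.$$
By the Cauchy–Schwarz inequality,
$$\|M^\top x\|^2\le\big(\sqrt u\,\|c\|\,\|x_U\|+\|M\|_{\rm op}\|y(x)\|\big)^2\le\Gamma(x).$$
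Hence there is a positive semidefinite $Q_1$ with $x^\top Q_1x=\Gamma(x)-\|M^\top x\|^2$ on $\mathcal H$. Take one covariate whose donor values cycle through the rows of $\sqrt N\,Q_1^{1/2}$, and generate its treated values by Assumption 1. Assumption 3 then holds, with $x^\top Gx=\Gamma(x)$ on $\mathcal H$.

In the coordinates $(x_U,\sqrt K\,y(x))$, problem (3) projects a standard Gaussian vector onto $\mathbb R_+^u\times\mathcal L$. So $\mathbb Eh_j=1/\sqrt{2\pi}$ for $j\in U$, and $\mathbb Ey(h)=0$. It follows that $\mathbb Ee=uc/\sqrt{2\pi}=b$.

**3. Risk.** The map $g\mapsto G^{1/2}h$ is a projection onto a convex set, and $MM^\top\preceq G$. So $g\mapsto e$ is 1-Lipschitz, and $\operatorname{Cov}(e)\preceq I_r$ by the Poincaré inequality. The risk bounds follow from steps 1 and 2. □

## C Proof of Theorem 3 and Corollary 2

*Proof of Theorem 3.* The case $\lambda=0$ of part 3 is Lemma 1. Otherwise set
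$$p=\sum_k\lambda_k,\qquad\bar q=p^2\Big/\sum_k\lambda_k^2\in[1,q].$$
For the oracle, $p=\bar q=q$. In (3), we have $G_\lambda=MM^\top+pI_N$ and $z=M\eta+(p/\sqrt{\bar q})\,\xi$, with independent $\eta\sim N(0,I_r)$ and $\xi\sim N(0,I_N)$. The argument below holds for all real $p>0$ and $\bar q\ge1$.

**1. An exact representation.** Let $\psi_j(t)=t$ for $j\in A$, and $\psi_j(t)=t_+$ for $j\in U$. With a multiplier $\nu$ for the adding-up constraint, the KKT conditions are
$$ph_j=\psi_j\big((p/\sqrt{\bar q})\,\xi_j-m_j^\top(e-\eta)-\nu\big).$$
Put $\beta=\sqrt{\bar q}\,(e-\eta)/p$ and $\vartheta=(\sqrt{\bar q}\,\nu/p-\alpha;\ \beta)\in\mathbb R^{r+1}$. Then
$$\sqrt{\bar q}\,h_j=\psi_j(\xi_j-\alpha-v_j^\top\vartheta)=\psi_j(\xi_j-\alpha)-t_j\,v_j^\top\vartheta.\tag{10}$$
Here $t_j\in[0,1]$ is a difference quotient of $\psi_j$, taken to be one if $v_j^\top\vartheta=0$. In particular, $t_j=1$ on $A$. By Assumption 5, the random matrix $L=\sum_jt_jv_jv_j^\top$ has all its eigenvalues in $[\kappa N,N/\kappa]$.

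By (5), the mean of $\sum_jv_j\psi_j(\xi_j-\alpha)$ is $(0;\gamma)$. Let $\zeta=(\zeta_0;\zeta_1)$ be the deviation of this sum from its mean. Independence gives $\mathbb E\|\zeta\|^2\le N/\kappa$. Multiplying (10) by $v_j$ and summing,
$$(0;\sqrt{\bar q}\,e)=(0;\gamma)+\zeta-L\vartheta.$$
Partition $L$ conformably and eliminate the first coordinate of $\vartheta$:
$$\sqrt{\bar q}\,e=\gamma+\widetilde\zeta-\widetilde L\beta,\qquad\widetilde L=L_{11}-L_{10}L_{00}^{-1}L_{01},\qquad\widetilde\zeta=\zeta_1-L_{10}L_{00}^{-1}\zeta_0.$$
Since $\widetilde L^{-1}$ is a principal block of $L^{-1}$, the eigenvalues of $\widetilde L$ also lie in $[\kappa N,N/\kappa]$. Also $\|\widetilde\zeta\|\le(1+\kappa^{-2})\|\zeta\|$, so $\mathbb E\|\widetilde\zeta\|^2=O(N)$. Substituting for $\beta$ yields
$$e-\eta=W\chi,\qquad W=p(pI_r+\widetilde L)^{-1},\qquad\chi=\frac{\gamma+\widetilde\zeta}{\sqrt{\bar q}}-\eta.\tag{11}$$
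The symmetric matrix $W$ has eigenvalues between
$$\underline\omega=\frac p{p+N/\kappa}\qquad\text{and}\qquad\overline\omega=\frac p{p+\kappa N}\le\kappa^{-2}\underline\omega.$$

**2. A formula for the risk.** We have $\mathbb E\|\gamma/\sqrt{\bar q}-\eta\|^2=r(1+q^*/\bar q)$ and $q^*\asymp N^2$. The triangle inequality in $L^2$ gives
$$\mathbb E\|\chi\|^2=r(1+q^*/\bar q)\big(1+O(N^{-1/2})\big).$$
By (11), $\mathbb E\|e-\eta\|^2=\omega_2^2\,\mathbb E\|\chi\|^2$ for some $\omega_2\in[\underline\omega,\overline\omega]$.

For the cross term, let $\eta'$ be an independent copy of $\eta$, and let $e'$ be the solution with data $(\eta',\xi)$. Subtract the two versions of the first equality in (10), take difference quotients, and eliminate the first coordinate as before. This gives
$$(e-\eta)-(e'-\eta')=-W'(\eta-\eta'),$$
where $W'$ is symmetric with eigenvalues in $[\underline\omega,\overline\omega]$. By symmetry, and because $\eta$ is independent of $(e',\eta')$,
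$$2\,\mathbb E\eta^\top(e-\eta)=-\mathbb E(\eta-\eta')^\top W'(\eta-\eta')=-2r\omega_1$$
for some $\omega_1\in[\underline\omega,\overline\omega]$. Therefore, uniformly in $p$ and $\bar q$,
$$\frac{\mathbb E\|e\|^2}r=1-2\omega_1+\omega_2^2\Big(1+\frac{q^*}{\bar q}\Big)\big(1+O(N^{-1/2})\big).\tag{12}$$

**3. Part 1.** Let $p=\bar q=q$. For $1\le q\le N$, both $\omega_1$ and $\omega_2$ are of order $q/N$. The last term in (12) is then of order $q$, and it dominates $2\omega_1$ for large $N$. Hence $R(q)-r\asymp q$.

For $q\ge N$, rewrite (11) as
$$e=\frac{W\gamma}{\sqrt q}+\frac{W\widetilde\zeta}{\sqrt q}+(I_r-W)\eta.$$
Since $\|I_r-W\|_{\rm op}\le N/(\kappa q)$, the last two terms have $L^2$ norm $O(\sqrt{N/q})=O(N^{-1/2})\|\gamma\|/\sqrt q$. Also $\underline\omega\|\gamma\|\le\|W\gamma\|\le\|\gamma\|$, where $\underline\omega\ge\kappa/(1+\kappa)$ and $\underline\omega=1-O(N/q)$. Thus $R(q)\asymp N^2/q$, and
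$$R(q)=r\,\frac{q^*}q\big(1+O(N/q+N^{-1/2})\big).\tag{13}$$

**4. Part 2.** For $1\le q\le N^{3/2}$ and large $N$, part 1 gives $R(q)>r$. For $q\ge N^{3/2}$, the relative error in (13) is $O(N^{-1/2})$. Since $q^*\asymp N^2$, both claims follow.

**5. Part 3.** Use $\omega_1\le\kappa^{-2}\omega_2$ and $\bar q\le q$ in (12), and then minimize over $\omega_2$. For large $N$,
$$\frac{\mathbb E\|e\|^2}r\ge1-2\kappa^{-2}\omega_2+\frac{q^*}{2q}\,\omega_2^2\ge1-\frac{2q}{\kappa^4q^*}.\qquad\square$$

*Proof of Corollary 2.* The proof of Lemma 1(2) applies, with both the quadratic form and the covariance equal to $G=MM^\top+(q+\rho)I_N$. The limit in question is $\mathbb E\|M^\top h\|^2+\rho\,\mathbb E\|h\|^2$. The first term is of order $q$, by the preceding proof with $p=\bar q=q+\rho$.

For the second term, $G^{1/2}h$ is the projection of a standard Gaussian vector onto a cone of dimension $N-1$. Hence $(q+\rho)\mathbb E\|h\|^2\le N-1$. For a lower bound, let $\Pi_0$ project onto $\mathcal L\cap\ker M^\top$, which has dimension at least $|A|-r-1\ge\kappa N-r-1$. The first-order condition along this subspace is $(q+\rho)\Pi_0h=\Pi_0z$, and $\operatorname{Cov}(\Pi_0z)=(q+\rho)\Pi_0$. So $\mathbb E\|h\|^2\ge(\kappa N-r-1)/(q+\rho)$. Together these give $\mathbb E\|h\|^2\asymp N/q$. □

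## D Proof of Theorem 4

*Proof.*

**1. Finite-sample bound.** The vector $Z_0(\widehat w^{LS}-w^*)$ is the orthogonal projection of $\sigma\varepsilon$ onto $Z_0\mathcal H$. Its outcome block is centered, lies in $\mathcal Y_0\mathcal H$, and has covariance at most $\sigma^2I$. Its mean squared norm is therefore at most $\sigma^2\dim(\mathcal Y_0\mathcal H)$. Projection onto the convex set $\mathcal Y_0\mathcal W$ cannot increase the distance to $\mathcal Y_0w^*$.

**2. Limit distribution.** The rescaled least squares error is centered Gaussian, with covariance tending to $B(B^\top GB)^{-1}B^\top$. With probability tending to one, $M^\top(\widehat w^{LS}-w^*)$ lies in $M^\top(\mathcal W-w^*)$, since this set contains a neighborhood of zero. On that event the second minimum in (6) is zero. As $F$ eventually has full column rank, $M^\top\widetilde w=M^\top\widehat w^{LS}$, which gives the limit. The covariance is at most $I_r$ because $G\succeq MM^\top$. Adding a covariate increases $G$ in the positive semidefinite order, and so cannot increase $(B^\top GB)^{-1}$.

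**3. Isotropic covariates.** Under Assumption 4 the covariance equals $\Sigma(\Sigma+qI_r)^{-1}$, where $\Sigma=M^\top BB^\top M$. This $\Sigma$ is the matrix $\widetilde L$ of Appendix C with every $t_j=1$, so its eigenvalues lie in $[\kappa N,N/\kappa]$. The risk is thus of order $N/(N+q)$. Part 1 of Theorem 3 gives the stated ratio. □
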